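# Calibrated Composite Quasi-Likelihood: The Exact Range of Adaptive Estimation with Many Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number of regressors is fixed, regression slopes can be estimated as efficiently as if the error distribution were known. We determine how far this extends to deterministic designs with $d$ columns and maximal leverage $h$. If $h\to0$ and $h\log d=O(1)$, a single estimator attains the Fisher information bound for every contrast and every error distribution. No moment, symmetry or shape condition is placed on the errors, and no other condition is placed on the design. The condition on $(h,d)$ is exact: when it fails, there are designs on which no estimator attains the bound, even if the error density is known. For balanced designs the range is $d=O(n/\log n)$. The method calibrates a Huber regression against a fitted error law, which removes the bias to all orders at once, and then takes one composite quasi-likelihood step. As an application, we obtain a fully efficient oracle property with $s$ active variables among $p$ when $s\log p=o(n)$.

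## 1 Introduction

Regression models in genetics and econometrics often combine many coefficients with skewed or heavy-tailed errors. One would like an estimator that tolerates such errors and loses nothing by not knowing their law. Consider

$$Y=X\beta+\varepsilon,\tag{1}$$

where $X$ is a deterministic $n\times d$ matrix of full column rank whose first column consists of ones. The errors are i.i.d. with a fixed unknown law $F$, while $X$, $d$ and $\beta$ depend on $n$. Let $h$ be the largest diagonal entry of $X(X^TX)^{-1}X^T$, so that $h\ge d/n$. Put $I(F)=\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and $I(F)=\infty$ otherwise.

The intercept is not identified. We therefore call $\ell\in\mathbb R^d$ a *contrast* if $\ell_1=0$ and $\ell^T(X^TX)^{-1}\ell=1$. An estimator is *adaptive* if

$$\ell^T(\hat\beta-\beta)\xrightarrow{\mathcal D}\mathcal N\big(0,1/I(F)\big)\tag{2}$$

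for every $F$ and all sequences of contrasts and parameters, with $1/\infty=0$. When $h\to0$ and $I(F)<\infty$, this variance is the information bound for known $F$.

For fixed $d$, adaptation goes back to Stein (1956), Beran (1974), Stone (1975) and Bickel (1982). Bradic, Fan and Wang (2011) pursued it in ultrahigh dimension, using a combination of losses with estimated weights. They obtain the best variance within a fixed dictionary of losses. Their theorems are stated for $s=O(n^{\alpha_0})$ active variables with $\alpha_0<2/3$ when the weights are nonnegative. They require $s=o(n^{1/3})$ for signed weights, which full efficiency needs in general. In what dimension, and for which designs, is full adaptation possible?

Even for one fixed loss, results covering all contrasts stop well short of $d\approx n$. Huber (1973) showed that $h\to0$ suffices for asymptotic normality of least squares under finite variance, but he needed $hd^2\to0$ for M-estimators. Yohai and Maronna (1979) reached $hd^{3/2}\to0$. Portnoy (1985) reached $d\approx n^{2/3}$ under symmetry and further design conditions. Mammen (1989) allowed $hn^{1/3}(\log n)^{2/3}\to0$, with a centering that depends on $F$. Lin et al. (2024) remove the bias by the jackknife up to $d\approx n^{2/3}$ for random designs.

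Other work addresses different questions. El Karoui et al. (2013) and Lei, Bickel and El Karoui (2018) study a given loss for $d\asymp n$, under random designs or conditions modeled on them. Feng et al. (2024) learn the best convex loss in fixed dimension. Compton and Schramm (2026) obtain adaptive rates, up to logarithms, for random designs and mixtures of symmetric log-concave errors.

The obstacle is bias. A preliminary fit perturbs each residual by a variable whose variance is about the leverage. Under skewed errors a nonlinear score turns this variance into a mean, and a contrast can add these means up to order $d/\sqrt n$. When $d$ is nearly $n$, no fixed number of terms of the bias expansion suffices, and each term depends on $F$. Without moments, least squares is not available as an unbiased starting point.

We show that adaptation is nevertheless possible for every design with

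$$h\to0\qquad\text{and}\qquad h\log d=O(1),\tag{3}$$

and that no weaker condition on $(h,d)$ suffices.

Several ingredients are borrowed. Adjusting a score to remove bias follows Firth (1993). Calibration by simulation follows Gouriéroux, Monfort and Renault (1993) and Kuk (1995). Growing dictionaries of scores were used by Feuerverger and McDunnough (1981) and Newey (1988), and cross-fitting by Schick (1986). The last step has the form of the one-step estimator of Bradic, Fan and Wang (2011). The new part is a calibration that is stable uniformly over designs and recovers a smoothed error law at rate $n^{-1/2}$, although the residuals are accurate only to about $\sqrt h$.

Section 2 constructs the estimator and Section 3 states its properties. Section 4 gives examples and Section 5 discusses limitations. Conditions, lemmas and proofs are in Appendices A, B and C.

## 2 Calibrated composite quasi-likelihood

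Write $[x]_r=\max(-r,\min(x,r))$. Euclidean and operator norms are denoted by $\|\cdot\|$, and the standard normal distribution function by $\Phi$.

Split the rows into sets $S$ and $T$ with

$$\big\|(X^TX)^{-1/2}X_S^TX_S(X^TX)^{-1/2}-\tfrac12I_d\big\|\to0.\tag{4}$$

Such a split exists whenever $h\to0$; see Appendix A. Change coordinates so that the rows $u_i^T$ of the design satisfy $\sum_{j\in S}u_ju_j^T=I_d$. Let $J$ be the smallest power of two with $J\ge\max\{1,\log(1/h)\}$, and replace $Y$ by $Y/J$. We write $\operatorname{av}$ for an average over $i\in T$.

The construction uses constants $\sigma,\Omega,\gamma$, fixed in Appendix A. Let $K$ be the distribution function with characteristic function $e^{-\sigma^2t^2/2}(1-|t|/\Omega)_+$. For a law $Q$, let $Q^\circ$ be the distribution function of $Q*K$. The candidate error laws and their distance are

$$\mathcal Q=\{Q:\ Q([-\gamma,\gamma])\ge1-\gamma,\ Q^\circ(0)=\tfrac12\},\qquad D(Q,Q')=\sup_x|Q^\circ(x)-Q'^\circ(x)|.$$

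**First step: a calibrated fit for each candidate.** Let $g$ be standard normal in $\mathbb R^S$, and apply $q_Q(x)=[(Q^\circ)^{-1}(\Phi(x))]_2$ to each coordinate. Let $\zeta^Q$ be the Euclidean projection of $q_Q(g)$ on the closed convex set

$$\mathcal Z=\Big\{z\in\mathbb R^S:\ \Big\|\sum_{j\in S}z_j^2u_ju_j^T\Big\|\le\tfrac1{16}\Big\}.$$

Put

$$W(z,\theta)=\sum_{j\in S}u_j\Big\{[u_j^T\theta]_{1/2}+\big[z_j-[u_j^T\theta]_{1/2}\big]_1\Big\}.$$

Define $\theta^Q=\theta^Q(g)$ and $m_Q\in\mathbb R^d$ by

$$\theta^Q=W(\zeta^Q,\theta^Q)-m_Q,\qquad m_Q=E\,W(\zeta^Q,\theta^Q).\tag{5}$$

This system does not involve $Y$, and it has a unique solution by Lemma B.1.

Now draw $\xi_j$ i.i.d. from $K$. With Huber's loss $\rho$, given by $\rho'(x)=[x]_1$ and $\rho(0)=0$, consider the convex problem

$$\min_b\ \sum_{j\in S}\rho(Y_j+\xi_j-u_j^Tb)+m_Q^Tb.\tag{6}$$

Call $b$ *admissible* if the sum of $u_ju_j^T$ over those $j\in S$ with $|Y_j+\xi_j-u_j^Tb|>1$ has norm at most $1/4$. Call $Q$ *feasible* if (6) has an admissible minimizer. There is at most one, by Lemma B.2, and we denote it by $b(Q)$.

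**Second step: choosing the candidate.** For $\kappa\in\{1,2\}$ let

$$\Gamma_\kappa(Q,Q')=\inf_{\alpha}\sup_x\Big|\operatorname{av}K\big(x-\kappa\{Y_i-u_i^Tb(Q)\}\big)-\operatorname{av}E\,Q'^\circ\big(x+\alpha+\kappa u_i^T\theta^Q\big)\Big|.$$

Here and below, expectations involving $\theta^Q$ are taken over $g$ with $Q$ held fixed. The quantity $\Gamma_1(Q,Q)$ compares the held-out residuals with what $Q$ predicts for them. The value $\kappa=2$ is used only in Section 3.3.

Enumerate a countable $D$-dense subset of $\mathcal Q$. Among its feasible members, let $\hat Q$ be the first that minimizes $\Gamma_1(Q,Q)$ to within $n^{-1/2}$. Put $\hat b=b(\hat Q)$.

**Third step: the composite update.** Let $e_i=Y_i-u_i^T\hat b$ and

$$v_{ik}(Q)=E\exp(-\mathrm ik\,u_i^T\theta^Q),\qquad \hat\chi_k=\frac{\operatorname{av}\exp(\mathrm ike_i)}{\operatorname{av}v_{ik}(\hat Q)},\qquad 0\le k\le2J^2.$$

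The dictionary of scores is $\phi(x)=(\cos kx,\sin kx)_{1\le k\le J^2}$. The entries of $\mathbf M=\operatorname{Cov}\phi(\varepsilon_1)$ and $\mathbf a=E\phi'(\varepsilon_1)$ are polynomials of degree at most two in the real and imaginary parts of $\chi_k=Ee^{\mathrm ik\varepsilon_1}$, $k\le 2J^2$. Substituting $\hat\chi_k$ gives $\hat{\mathbf M}$, $\hat{\mathbf a}$ and the weights

$$\hat{\mathbf w}=(\hat{\mathbf M}+J^{-1}\mathbf I)^{-1}\hat{\mathbf a}.$$

Let $\hat\phi_i$ list the real and imaginary parts of $\exp(\mathrm ike_i)-\hat\chi_kv_{ik}(\hat Q)$, $1\le k\le J^2$. Set

$$\hat b^{\,\mathrm{os}}=\hat b+\Big(\sum_{i\in T}u_iu_i^T\Big)^{-1}\sum_{i\in T}u_i\,\frac{\hat{\mathbf w}^T\hat\phi_i}{\hat{\mathbf w}^T\hat{\mathbf a}}.\tag{7}$$

Undo the scaling and the change of coordinates. Repeat with $S$ and $T$ exchanged, and let $\hat\beta$ be the average of the two results. If any step is undefined, return the least squares estimate.

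**Remark 1:** When $Q$ is the true law, $\theta^Q$ can be coupled to equal the error of (6) with high probability. Unlike that error, it is a globally Lipschitz function of a Gaussian vector and has mean exactly zero. For this reason no bias expansion is needed.

**Remark 2:** The added noise has two roles. Its Gaussian factor gives concentration whatever $F$ is. Its bounded spectrum makes deconvolution of the residual law stable. It costs no efficiency, because (7) uses residuals of the unperturbed responses.

## 3 Sampling properties and their applications

### 3.1 Asymptotic properties

Condition 1 in Appendix A is (3) with an explicit bound $A$. The estimator depends only on $A$, the data and the added noise.

**Theorem 3.1.** *Under Condition 1, $\hat\beta$ satisfies (2) for every distribution $F$ on $\mathbb R$ and all sequences of contrasts and parameters. If $I(F)<\infty$, then with $c=X(X^TX)^{-1}\ell$ and $\psi_F=-f'/f$,*

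$$\ell^T(\hat\beta-\beta)=\frac1{I(F)}\sum_{i=1}^nc_i\psi_F(\varepsilon_i)+o_P(1).\tag{8}$$

The next theorem shows that neither part of (3) can be relaxed.

**Theorem 3.2.** *Let $d\ge3$ and $m\ge1$ be integer sequences with $dm\le n$. Let $X$ be the one-way layout with $d-1$ groups of size $m$ and one group containing the remaining observations, so that $h=1/m$. Allow the estimator $\tilde\beta$ to depend on $F$.*

*(a) If $h\log d$ is unbounded, then for every positive sequence $M_n$ there are contrasts and a symmetric $F$ with $I(F)\le1$ such that*

$$\limsup_n\ \inf_{\tilde\beta}\ \sup_\beta\ \Pr\{|\ell^T(\tilde\beta-\beta)|>M_n\}=1.$$

*(b) If $h\not\to0$, there are contrasts and a symmetric $F$ with $I(F)\le1$ for which no estimator satisfies (2) along all sequences $\beta$.*

Thus knowing $F$ does not enlarge the range of $(h,d)$ in which efficiency is guaranteed. Just beyond the logarithmic boundary, no rate of any kind can be guaranteed.

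### 3.2 Covariance estimation

The proof of Theorem 3.1 shows that $\hat I=\hat{\mathbf w}^T\hat{\mathbf a}/J^2\to I(F)$ in probability. If $I(F)<\infty$, then $\hat I^{1/2}\ell^T(\hat\beta-\beta)$ is asymptotically standard normal, which gives confidence intervals of the efficient length. By (8), any fixed number of contrasts can be treated jointly with the covariance matrix $\hat I^{-1}(X^TX)^{-1}$.

### 3.3 Sequential calibration

The second step is a nonconvex search. Slightly inside the range (3), it can be replaced by a pass from coarse to fine scales.

Choose $N$ with $\log n\ll N\ll1/h$, and let $Q_N$ be the point mass at zero. For $k=N,\dots,1$, solve (6) with responses $Y/(2^kJ)$ and candidate $Q_k$, where $Y$ is the original response. Then let $Q_{k-1}$ minimize $\Gamma_2(Q_k,\cdot)$ over $\mathcal Q$ to within $n^{-1/2}$. This minimization is convex for each value of the scalar $\alpha$. Finish with responses $Y/J$, $\hat Q=Q_0$, $\hat b=b(Q_0)$ and the update (7).

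**Theorem 3.3.** *Suppose that $h\log n\to0$ and $E|\varepsilon_1|^\nu<\infty$ for some unknown $\nu>0$. Then the sequential estimator satisfies the conclusions of Theorem 3.1. The split may be chosen by fair coin tosses.*

### 3.4 Oracle property in ultrahigh dimension

Now let $X$ have $p$ columns, possibly with $p\gg n$, and rows $x_i^T$. Let $\mathcal M_*$ consist of the intercept and the nonzero slopes, and put $s=|\mathcal M_*|$. Compute

$$\tilde\beta\in\arg\min_b\ \frac1n\sum_{i=1}^n\sqrt{1+(Y_i-x_i^Tb)^2}+\lambda\|b\|_1,\qquad \hat{\mathcal M}=\{1\}\cup\{j:|\tilde\beta_j|>\tau\}.$$

Apply Section 2, with $A=1$, to the columns in $\hat{\mathcal M}$.

**Theorem 3.4.** *Under Condition 2 and for every $F$, $\Pr(\hat{\mathcal M}=\mathcal M_*)\to1$. The refitted estimator satisfies (2) for all contrasts of the design $X_{\mathcal M_*}$.*

In the regime $s=O(n^{\alpha_0})$, $\log p=O(n^\delta)$ of Bradic, Fan and Wang (2011), the dimension requirement holds whenever $\alpha_0+\delta<1$. The limiting variance is that of an oracle who knows both the support and the error density. The selection step is standard; the improvement comes from Theorem 3.1.

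## 4 Examples

### 4.1 Bounded designs

Suppose that the entries of $X$ are bounded, as with coded genotypes, and that the smallest eigenvalue of $X^TX/n$ is bounded away from zero. Then $h\asymp d/n$, and (3) is equivalent to $d=O(n/\log n)$. Theorem 3.1 covers Cauchy, skewed stable, Gamma and multimodal errors with the same estimator. Theorem 3.3 covers all error laws with some finite moment when $d=o(n/\log n)$.

### 4.2 Fixed effects

In a one-way layout with smallest group size $m$, condition (3) says that $m\to\infty$ and $\log d=O(m)$. The groups may be arbitrarily unbalanced. In a complete additive $r_1\times r_2$ layout with $r_1\le r_2$, we have $h=(r_1+r_2-1)/(r_1r_2)$. Adaptation then holds if $r_1\to\infty$ and $\log r_2=O(r_1)$. In both cases the result includes contrasts that average over all the effects, where bias can accumulate.

## 5 Discussion

Two design quantities, $h$ and $d$, determine when adaptive estimation can be guaranteed. Within the range (3), skewness, heavy tails and ignorance of $F$ have no first-order cost.

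There are several limitations. Exactness refers to conditions on $(h,d)$, so a particular design or a restricted class of errors may allow more. The convergence is pointwise in $F$, as in the classical theory. The estimator is randomized, and its constants were chosen for the proofs rather than for practice. We have not analyzed the numerical cost of the expectations in (5) or of fitting $Q$, and we make no claim about finite-sample performance.

## Appendix A: Regularity Conditions

**Condition 1.** $h\to0$ and $h\log d\le A$ for a constant $A>0$.

**Condition 2.** The entries of $X$ are uniformly bounded, $p\ge3$ and $s\log p=o(n)$. For a constant $\kappa_0>0$,

$$n^{-1}\|Xv\|_1\ge\kappa_0\|v\|\quad\text{whenever}\quad\|v\|_1\le4\sqrt s\,\|v\|.$$

Moreover $\sqrt{\log p/n}=o(\lambda)$ and $\sqrt s\,\lambda=o(\min(\tau,1))$, and every nonzero slope has absolute value at least $2\tau$.

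The displayed requirement is an $L_1$ restricted eigenvalue condition of the kind used by Wang (2013).

We use the following published results.

**(T1)** (Marcus, Spielman and Srivastava, 2015, Corollary 1.5.) If $\sum_iv_iv_i^T=I_d$ and $\|v_i\|^2\le h$, the indices can be split into two sets, on each of which $\|\sum v_iv_i^T\|\le(2^{-1/2}+h^{1/2})^2$. This gives (4).

**(T2)** (Tropp, 2012, Theorem 1.1.) Let $B_j$ be independent positive semidefinite $d\times d$ matrices with $\|B_j\|\le R$ and $\|\sum EB_j\|\le\mu$. For $t\ge\mu$,
$$\Pr\Big(\Big\|\sum B_j\Big\|\ge t\Big)\le d\,e^{-\mu/R}(e\mu/t)^{t/R}.$$

**(T3)** (See Boucheron, Lugosi and Massart, 2013.) If $g$ is standard normal and $G$ is real and $L$-Lipschitz, then $\operatorname{Var}G(g)\le E\|\nabla G(g)\|^2$ and $\Pr(|G-EG|>t)\le2e^{-t^2/(2L^2)}$.

**(T4)** (Bernstein's inequality; Boas, 1954, Chapter 11.) An entire function $G$ of exponential type at most $\Omega$ that is bounded on $\mathbb R$ satisfies $\sup_{\mathbb R}|G'|\le\Omega\sup_{\mathbb R}|G|$.

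**(T5)** (Huber and Ronchetti, 2009, Theorem 4.2.) $I(F)=\sup\{\int(2\psi'-\psi^2)\,dF:\psi\in C_c^1\}\in(0,\infty]$.

All statements below are for large $n$. Since the design contains an intercept, (4) gives

$$\max_{i\le n}\|u_i\|^2\le3h,\qquad \tfrac12I_d\preceq\sum_{i\in T}u_iu_i^T\preceq2I_d,\qquad |T|\ge n/3.\tag{A.1}$$

**Choice of constants.** Take $\sigma=e^{-100(A+1)}$. As $\Omega\to\infty$ and $\gamma\to0$, the function $Q^\circ$ and its derivative converge to the $\mathcal N(0,\sigma^2)$ distribution function and density, uniformly in $x$ and $Q\in\mathcal Q$. Where $q_Q$ takes a value $x\in(-2,2)$, its derivative is $\Phi'(\Phi^{-1}(Q^\circ(x)))/(Q^\circ)'(x)$. This converges uniformly to $\sigma$.

We can therefore fix $\Omega,\gamma_0,c_0>0$ so that, for all $\gamma\le\gamma_0$ and $Q\in\mathcal Q$,

$$(Q^\circ)'\ge c_0\text{ on }[-2,2],\qquad q_Q\text{ is }2\sigma\text{-Lipschitz},\qquad q_Q(0)=0.\tag{A.2}$$

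Except in the proof of Theorem 3.4, constants $C$ depend on $A$ and not on $\gamma$. Since $|Q^\circ-K|\le C\gamma$, the $D$-diameter of $\mathcal Q$ is at most $C\gamma$. The constant $\gamma$ is fixed last, in the proof of Theorem 3.1.

**Normalization of the errors.** For every $F$, we have $\varepsilon_1/L\to0$ in probability as $L\to\infty$. Hence the median $\alpha_L$ of $\varepsilon_1/L+\xi_1$ tends to zero, and the law of $\varepsilon_1/L-\alpha_L$ belongs to $\mathcal Q$ for all large $L$. The shift is absorbed by the intercept and changes no contrast. In Lemmas B.2–B.4, $\beta$ and $\varepsilon_i$ refer to this scaled and shifted model, and $P\in\mathcal Q$ is the law of $\varepsilon_i$.

## Appendix B: Lemmas

**Lemma B.1.** *System (5) has a unique solution. It satisfies $E\theta^Q=0$ and is a $3\sigma$-Lipschitz function of $g$. In particular, $E(u_i^T\theta^Q)^2\le Ch$ for all $i$. Moreover,*

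$$\|m_Q-m_{Q'}\|+\big(E\|\theta^Q-\theta^{Q'}\|^2\big)^{1/2}\le C\sqrt n\,D(Q,Q').\tag{B.1}$$

**Proof of Lemma B.1:** The map $W$ is bounded and is 1-Lipschitz in $z$. On $|y|\le1/2$, the function $y\mapsto y+[z_j-y]_1$ is 1-Lipschitz, and it is constant if $|z_j|\le1/2$. For $z\in\mathcal Z$,

$$\Big\|\sum_{j:|z_j|>1/2}u_ju_j^T\Big\|\le\tfrac14.\tag{B.2}$$

Hence $W(z,\cdot)$ is $1/4$-Lipschitz for $z\in\mathcal Z$.

Centering does not increase the $L^2$ norm. Thus $\theta\mapsto W(\zeta^Q,\theta)-EW(\zeta^Q,\theta)$ is a contraction of $L^2$, and its unique fixed point has mean zero. Given $m_Q$, the first equation in (5) defines $\theta^Q$ pointwise as a $4/3$-Lipschitz function of $\zeta^Q$. Projection on $\mathcal Z$ is 1-Lipschitz, so (A.2) gives the Lipschitz claim. The variance bound follows from (T3) and (A.1).

Suppose that $x=q_Q(t)<x'=q_{Q'}(t)$. Then $Q'^\circ(x')\le\Phi(t)\le Q^\circ(x)$, and so

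$$c_0(x'-x)\le Q'^\circ(x')-Q'^\circ(x)\le D(Q,Q').$$

It follows that $\|\zeta^Q-\zeta^{Q'}\|\le\sqrt nD(Q,Q')/c_0$. Let $r$ be the $L^2$ norm of $W(\zeta^Q,\theta^Q)-W(\zeta^{Q'},\theta^{Q'})$. Both terms on the left of (B.1) are at most $r$, and $r\le\sqrt nD(Q,Q')/c_0+r/4$. ∎

We couple (5) with the data by taking $g_j=\Phi^{-1}(P^\circ(\varepsilon_j+\xi_j))$ for $j\in S$. Then $q_P(g_j)=[\varepsilon_j+\xi_j]_2$. Put

$$b^*=\beta+\theta^P(g),\qquad\delta_i=u_i^T\theta^P(g).$$

These variables are independent of $(\varepsilon_i)_{i\in T}$.

**Lemma B.2.** *Problem (6) has at most one admissible minimizer. There are a constant $c_1>0$ and an event $\mathcal E$, of probability at least $1-3e^{-1/h}$, on which:*

*(i) every feasible $Q$ satisfies $\|b(Q)-b^*\|\le C\sqrt n\,D(Q,P)$;*

*(ii) if $\sqrt{nh}\,D(Q,P)\le c_1$, then (6) has a unique minimizer, and it is admissible.*

**Proof of Lemma B.2:** Let $\Psi(b)=\sum_{j\in S}u_j[Y_j+\xi_j-u_j^Tb]_1$. The minimizers of (6) are the solutions of $\Psi(b)=m_Q$. For admissible $b$ and $b'$,

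$$\{\Psi(b')-\Psi(b)\}^T(b-b')\ge\tfrac12\|b-b'\|^2.\tag{B.3}$$

Indeed, every row contributes a nonnegative term. A row with both residuals in $[-1,1]$ contributes $\{u_j^T(b-b')\}^2$. The sum of $u_ju_j^T$ over the other rows has norm at most $1/2$. This proves (B.3) and the uniqueness claim.

Let $\mathcal E=\{q_P(g)\in\mathcal Z,\ \max_{j\in S}|\delta_j|\le1/4\}$. By (T2) with $\mu=4\sigma^2$ and $R=12h$,

$$\Pr\{q_P(g)\notin\mathcal Z\}\le d\,(64e\sigma^2)^{1/(192h)}\le d\,e^{-(A+1)/h}\le e^{-1/h}.$$

By (T3), the inequality $e^{-1/x}\le x$, and $\sum_{j\in S}\|u_j\|^2=d$,

$$\Pr\Big\{\max_{j\in S}|\delta_j|>\tfrac14\Big\}\le2\sum_{j\in S}\exp\Big(-\frac1{288\sigma^2\|u_j\|^2}\Big)\le2d\,e^{-(A+1)/h}\le2e^{-1/h}.$$

On $\mathcal E$, the projection and the clipping at $1/2$ are inactive. Clipping $\varepsilon_j+\xi_j$ at 2 does not change $[\varepsilon_j+\xi_j-\delta_j]_1$. Therefore $W(\zeta^P,\theta^P)=\theta^P+\Psi(b^*)$, and (5) gives $\Psi(b^*)=m_P$.

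Let $r=1/(7\sqrt h)$. If $\|b-b^*\|\le r$, then $|u_j^T(b-\beta)|\le1/2$ on $S$, so $b$ is admissible by (B.2). Part (i) now follows from (B.3) and (B.1).

On the sphere $\|b-b^*\|=r$, the gradient of (6) satisfies

$$\{m_Q-\Psi(b)\}^T(b-b^*)\ge r^2/2-r\|m_Q-m_P\|.$$

Under the hypothesis of (ii), this is positive for small $c_1$. By convexity, minimizers exist and all lie inside the sphere. This proves (ii). ∎

The next lemma is the central step. Using a wrong candidate at distance $D$ moves the fitted values by order $D$ in root mean square. Apart from a translation, it changes the residual law by much less.

**Lemma B.3.** *Let $\kappa\in\{1,2\}$, and let $P'\in\mathcal Q$ be a translate of the law of $\kappa\varepsilon_1$. There is a variable $\Xi\ge1$ with $E\Xi^2\le C$ such that the following holds on $\mathcal E$. For all feasible $Q$ and all $Q'\in\mathcal Q$, writing $D=D(Q,P)$,*

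$$\Gamma_\kappa(Q,P')\le\Xi\,(n^{-1/2}+\sqrt h\,D)+CD^2,\tag{B.4}$$

$$D(Q',P')\le C\{\Gamma_\kappa(Q,Q')+\Gamma_\kappa(Q,P')\}.\tag{B.5}$$

**Proof of Lemma B.3:** Let $R(x)=EK(x-\kappa\varepsilon_1)$, which is a translate of $P'^\circ$. The densities $K'$ and $R'$ have Fourier transforms bounded by one and supported in $[-\Omega,\Omega]$. In particular, these densities and their derivatives are bounded by $C$.

Put $\Delta_i=u_i^T\{b(Q)-b^*\}$ and $\bar\Delta=\operatorname{av}\Delta_i$. The residuals are $\varepsilon_i-\delta_i-\Delta_i$. By Lemma B.2 and (A.1), $\operatorname{av}\Delta_i^2\le CD^2$. Below, $\Xi$ denotes variables with $E\Xi^2\le C$ that depend on neither $x$ nor $Q$.

*(a) Linearization.* By Taylor's formula, $\operatorname{av}K(x-\kappa\varepsilon_i+\kappa\delta_i+\kappa\Delta_i)$ differs from

$$\operatorname{av}K(x-\kappa\varepsilon_i+\kappa\delta_i)+\kappa\operatorname{av}K'(x-\kappa\varepsilon_i)\Delta_i\tag{B.6}$$

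by at most $C\operatorname{av}(|\delta_i\Delta_i|+\Delta_i^2)\le\Xi\sqrt hD+CD^2$.

*(b) The second term of (B.6).* Fourier inversion gives

$$\sup_x\Big\|\sum_{i\in T}u_i\{K'(x-\kappa\varepsilon_i)-R'(x)\}\Big\|\le\int_{-\Omega}^{\Omega}\Big\|\sum_{i\in T}u_i\big(e^{\mathrm it\kappa\varepsilon_i}-Ee^{\mathrm it\kappa\varepsilon_i}\big)\Big\|\,dt.$$

The right side has $L^2$ norm at most $C\sqrt{nh}$. Since $\|b(Q)-b^*\|\le C\sqrt nD$, the second term of (B.6) is within $\Xi\sqrt hD$ of $\kappa\bar\Delta R'(x)$.

*(c) The first term of (B.6).* Given $g$, the variables $\kappa(\varepsilon_i-\delta_i)$, $i\in T$, are independent. By symmetrization and Doob's inequality, the supremum distance between their empirical distribution function and its conditional mean has $L^2$ norm at most $Cn^{-1/2}$. Convolving with $K$ shows that the first term of (B.6) is within $\Xi n^{-1/2}$ of $\operatorname{av}R(x+\kappa\delta_i)$.

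Next let $G_t(g)=\operatorname{av}\int_0^{\kappa\delta_i}e^{-\mathrm ity}\,dy$. By (A.1) and Lemma B.1, this function is $Cn^{-1/2}$-Lipschitz. Fourier inversion and (T3) give

$$\sup_x\big|\operatorname{av}\{R(x+\kappa\delta_i)-ER(x+\kappa\delta_i)\}\big|\le\int_{-\Omega}^{\Omega}|G_t-EG_t|\,dt\le\Xi n^{-1/2}.$$

*(d) Passing from $P$ to $Q$.* Let $\delta_i^Q=u_i^T\theta^Q$. Both $\delta_i$ and $\delta_i^Q$ have mean zero, so we may subtract the linear term of $R$ at $x$. By Lemma B.1,

$$\big|\operatorname{av}E\{R(x+\kappa\delta_i)-R(x+\kappa\delta_i^Q)\}\big|\le C\operatorname{av}E\big\{(|\delta_i|+|\delta_i^Q|)\,|\delta_i-\delta_i^Q|\big\}\le C\sqrt hD.$$

Finally, since $|\bar\Delta|\le CD$,

$$\big|\operatorname{av}ER(x+\kappa\delta_i^Q)+\kappa\bar\Delta R'(x)-\operatorname{av}ER(x+\kappa\bar\Delta+\kappa\delta_i^Q)\big|\le C(\sqrt hD+D^2).$$

The translation $\kappa\bar\Delta$ is absorbed by the infimum over $\alpha$. Steps (a)–(d) prove (B.4).

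For (B.5), take any $\eta>\Gamma_\kappa(Q,Q')+\Gamma_\kappa(Q,P')$. By the triangle inequality, there is an $\alpha$ such that $G(x)=Q'^\circ(x)-P'^\circ(x+\alpha)$ satisfies

$$\sup_x|\operatorname{av}EG(x+\kappa\delta_i^Q)|\le\eta.$$

The function $G$ is bounded and entire of exponential type at most $\Omega$. By (T4),

$$\sup|G|\le\eta+C\sqrt h\sup|G'|\le\eta+\tfrac12\sup|G|.$$

Hence $\sup|G|\le2\eta$. Both $Q'^\circ$ and $P'^\circ$ have median zero, so (A.2) gives $c_0\min(|\alpha|,2)\le|G(0)|\le2\eta$. Therefore $D(Q',P')\le2\eta+\min(C|\alpha|,1)\le C\eta$. ∎

We write $\tilde O(r_n)$ for $O_P(J^Cr_n)$. Note that $n^{-1/2}\le\sqrt h$ and $\tilde O(\sqrt h)=o_P(1)$.

Express a contrast $\ell$ in the coordinates of the $u_i$, and put $\omega_i=\ell^T(\sum_{j\in T}u_ju_j^T)^{-1}u_i$ for $i\in T$. By (A.1), and because $\ell$ annihilates the intercept,

$$\sum\omega_iu_i=\ell,\qquad\sum\omega_i=0,\qquad\|\ell\|^2+\sum\omega_i^2\le C,\qquad\max|\omega_i|\le C\sqrt h.\tag{B.7}$$

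**Lemma B.4.** *Let $\hat Q\in\mathcal Q$ and $\hat b$ depend arbitrarily on the data, with $D(\hat Q,P)=O_P(n^{-1/2})$ and $\|\hat b-b^*\|=O_P(1)$. Then $\max_{k\le2J^2}|\hat\chi_k-\chi_k|=\tilde O(n^{-1/2})$, and*

$$\sum_{i\in T}\omega_i\hat\phi_i=\sum_{i\in T}\omega_i\phi(\varepsilon_i)-\mathbf a\,\ell^T(\hat b-\beta)+\tilde O(\sqrt h).\tag{B.8}$$

**Proof of Lemma B.4:** Put $\Delta_i=u_i^T(\hat b-b^*)$, so that $\sum_T\Delta_i^2=O_P(1)$. Apart from common $O_P(1)$ factors, each bound below is a deterministic or second-moment bound that is polynomial in $k$. Taking the maximum over $k$ therefore costs only a power of $J$.

The difference $\operatorname{av}\{e^{\mathrm ike_i}-\chi_kv_{ik}(\hat Q)\}$ is the sum of the averages of

$$e^{\mathrm ike_i}-e^{\mathrm ik(\varepsilon_i-\delta_i)},\quad(e^{\mathrm ik\varepsilon_i}-\chi_k)e^{-\mathrm ik\delta_i},\quad\chi_k\{e^{-\mathrm ik\delta_i}-v_{ik}(P)\},\quad\chi_k\{v_{ik}(P)-v_{ik}(\hat Q)\}.$$

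Each average is $\tilde O(n^{-1/2})$. The respective reasons are the bound on $\sum\Delta_i^2$, conditional independence, (T3), and (B.1). Also $|v_{ik}(Q)-1|\le Ck^2h$ for every $Q$, because $E\theta^Q=0$. This proves the first claim.

For (B.8), Taylor's formula gives

$$\sum\omega_ie^{\mathrm ike_i}=\sum\omega_ie^{\mathrm ik(\varepsilon_i-\delta_i)}-\mathrm ik\sum\omega_ie^{\mathrm ik\varepsilon_i}\Delta_i+O\Big(k^2\sum|\omega_i|(|\delta_i\Delta_i|+\Delta_i^2)\Big).$$

The remainder is $\tilde O(\sqrt h)$ by (B.7), Cauchy–Schwarz and $E\sum\omega_i^2\delta_i^2\le Ch$. The vector $\sum\omega_i(e^{\mathrm ik\varepsilon_i}-\chi_k)u_i$ has expected squared norm at most $Ch$. Hence

$$\sum\omega_ie^{\mathrm ik\varepsilon_i}\Delta_i=\chi_k\,\ell^T(\hat b-b^*)+\tilde O(\sqrt h).$$

By conditional independence, $\sum\omega_i(e^{\mathrm ik\varepsilon_i}-\chi_k)(e^{-\mathrm ik\delta_i}-1)$ has second moment at most $Ck^2h$. Since $\sum\omega_i=0$, we obtain

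$$\sum\omega_ie^{\mathrm ike_i}=\sum\omega_ie^{\mathrm ik\varepsilon_i}-\mathrm ik\chi_k\,\ell^T(\hat b-\beta)+\chi_kH(\theta^P)+\tilde O(\sqrt h),\tag{B.9}$$

where $H(\theta)=\sum\omega_i(e^{-\mathrm iku_i^T\theta}+\mathrm iku_i^T\theta)$.

The derivative of $y\mapsto e^{-\mathrm iky}+\mathrm iky$ has modulus at most $k^2|y|$. Thus (T3), (A.1) and Lemma B.1 give

$$E|H(\theta^P)-EH(\theta^P)|^2\le Ck^4E\sum\omega_i^2\delta_i^2\le Ck^4h.$$

For every $Q\in\mathcal Q$, the same derivative bound and (B.1) give

$$|EH(\theta^P)-EH(\theta^Q)|\le k^2E\sum|\omega_i|(|\delta_i|+|\delta_i^Q|)\,|\delta_i-\delta_i^Q|\le Ck^2\sqrt{nh}\,D(Q,P).$$

Since $EH(\theta^Q)=\sum\omega_iv_{ik}(Q)$, it follows that $H(\theta^P)=\sum\omega_iv_{ik}(\hat Q)+\tilde O(\sqrt h)$.

Finally,

$$\Big|\sum\omega_iv_{ik}(\hat Q)\Big|=\Big|\sum\omega_i\{v_{ik}(\hat Q)-1\}\Big|\le Ck^2h\sqrt n.$$

Replacing the factor $\chi_k$ in front of this sum by $\hat\chi_k$ therefore costs $\tilde O(h)$. The real and imaginary parts of $\mathrm ik\chi_k$ are the entries of $\mathbf a$, so (B.9) yields (B.8). ∎

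The last lemma is in the original units. Let $\mathbf w_J$ maximize

$$2E\psi'(\varepsilon_1)-\operatorname{Var}\psi(\varepsilon_1)-\|\mathbf w\|^2/J,\qquad\psi(x)=\mathbf w^T\phi(x/J).\tag{B.10}$$

Let $\psi_J$ be the corresponding score and $I_J$ the maximum value.

**Lemma B.5.** *We have $\operatorname{Var}\psi_J(\varepsilon_1)\le I_J=E\psi_J'(\varepsilon_1)$ and $I_J\to I(F)$. If $I(F)<\infty$, then $\operatorname{Var}\{\psi_J(\varepsilon_1)-\psi_F(\varepsilon_1)\}\to0$.*

**Proof of Lemma B.5:** The first-order condition gives $I_J=E\psi_J'=\operatorname{Var}\psi_J+\|\mathbf w_J\|^2/J$.

Take $\psi\in C_c^1$, periodize it with period $2\pi2^j$, and take Fejér sums. This approximates $\psi$ and $\psi'$ boundedly and pointwise by a sequence of trigonometric polynomials with dyadic frequencies and their derivatives. Up to its constant term, each such polynomial belongs to the dictionary for all large $J$, with a penalty tending to zero. Hence $\liminf I_J\ge I(F)$ by (T5).

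If $I(F)<\infty$, integration by parts gives $E\psi_J'=\operatorname{Cov}(\psi_J,\psi_F)$. Therefore

$$I(F)-I_J=\operatorname{Var}(\psi_J-\psi_F)+\|\mathbf w_J\|^2/J\ge0,$$

and the remaining claims follow. ∎

## Appendix C: Proofs of Theorems

**Proof of Theorem 3.1:** Choose a deterministic $Q^\dagger$ in the countable dense set with $D(Q^\dagger,P)\le n^{-1/2}$. It is feasible on $\mathcal E$ by Lemma B.2. By (B.4) with $\kappa=1$ and $P'=P$,

$$\Gamma_1(\hat Q,\hat Q)\le\Gamma_1(Q^\dagger,Q^\dagger)+n^{-1/2}\le\Gamma_1(Q^\dagger,P)+2n^{-1/2}\le C\,\Xi\,n^{-1/2}.$$

Write $\hat D=D(\hat Q,P)$. On $\mathcal E$, (B.4) and (B.5) give

$$\hat D\le C\,\Xi\,n^{-1/2}+C(\Xi\sqrt h+\hat D)\hat D.$$

We have $\hat D\le C\gamma$, and the constants do not depend on $\gamma$. Fix $\gamma\le\gamma_0$ so small that the coefficient $C\hat D$ is at most $1/2$. Since $\Xi\sqrt h=o_P(1)$, we get $\hat D=O_P(n^{-1/2})$. Lemma B.2 then gives $\|\hat b-b^*\|=O_P(1)$, so Lemma B.4 applies.

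Let $\mathbf w=(\mathbf M+J^{-1}\mathbf I)^{-1}\mathbf a$ in the scaled and shifted model. Its norm is at most a power of $J$. By Lemma B.4, $\hat{\mathbf M}-\mathbf M$, $\hat{\mathbf a}-\mathbf a$ and $\hat{\mathbf w}-\mathbf w$ are all $\tilde O(n^{-1/2})$.

A translation acts orthogonally on $\phi$, and so preserves the penalty in (B.10). Dividing the errors by $J$ multiplies $\mathbf a$ and $\mathbf w$ by $J$. Hence $\mathbf w^T\mathbf a=J^2I_J$, and $\mathbf w^T\phi$ evaluated at a normalized error equals $J\psi_J$ evaluated at the original error. In particular $\hat I=I_J+o_P(1)$. By Lemma B.5, $I_J$ is bounded away from zero.

Also $\ell^T(\hat b-\beta)=\ell^T\theta^P+\ell^T(\hat b-b^*)=O_P(1)$ by Lemma B.1 and (T3). Insert (B.8) in (7). The terms in $\ell^T(\hat b-\beta)$ cancel up to $\tilde O(n^{-1/2})$. With the original errors on the right side, this leaves

$$J\,\ell^T(\hat b^{\,\mathrm{os}}-\beta)=I_J^{-1}\sum_{i\in T}\omega_i\psi_J(\varepsilon_i)+\tilde O(\sqrt h).$$

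Average this with its counterpart on $S$. In the original units,

$$\ell^T(\hat\beta-\beta)=I_J^{-1}\sum_{i=1}^n\tilde c_i\psi_J(\varepsilon_i)+o_P(1),$$

where $\tilde c$ equals $\frac12X_B(X_B^TX_B)^{-1}\ell$ on each $B\in\{S,T\}$. We have $\sum\tilde c_i=0$ and $\|c\|=1$, and (4) gives $\|\tilde c-c\|\to0$.

If $I(F)=\infty$, the leading term has mean zero and variance at most $\|\tilde c\|^2/I_J\to0$. Otherwise Lemma B.5 gives (8). Since $\max|c_i|\le\sqrt h\to0$, Lindeberg's theorem gives (2). None of the bounds depends on $\beta$. ∎

**Proof of Theorem 3.2:** Let $\mu_1,\dots,\mu_d$ be the group means.

(a) Pass to a subsequence on which $(\log d)/m\to\infty$. Put $d'=2\lfloor(d-1)/2\rfloor$, and use the contrast

$$\ell^T\beta=\sqrt{m/d'}\,\sum_{j\le d'}(-1)^j\mu_j.$$

Let $k_n=\lfloor(\log_2d)/(2m)\rfloor-1$. Since $k_n\to\infty$, each value is taken finitely often. We can therefore choose increasing positive numbers $L_k$ with $L_{k_n}\sqrt{m/d'}>M_n$ for all large $n$ in the subsequence.

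Let each error be $G+V$, where $G$ is standard normal. Independently, $V$ takes each of the values $\pm L_k$ with probability $2^{-k-1}$, $k\ge1$. This law is symmetric, and $I(F)\le1$ because convolution does not increase Fisher information.

Write $L=L_{k_n}$. Use the prior $\mu_j=LU_j$, with the $U_j$ independent and uniform on $\{1,\dots,d^2\}$. Call a group $j\le d'$ *ambiguous* if all its values of $V$ equal $s_jL$ for a single sign $s_j$. This has probability $2\cdot2^{-(k_n+1)m}\ge d^{-1/2}$. Hence the number $R$ of ambiguous groups tends to infinity in probability.

Reveal to the estimator all values of $G$, the set of ambiguous groups, and the means and errors of all other groups. An ambiguous group then supplies only $U_j+s_j$. With probability at least $1-4/d$, all these sums lie in $\{2,\dots,d^2-1\}$. On that event, the signs $s_j$ are independent and fair under the posterior.

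The contrast is then a known number plus $L\sqrt{m/d'}$ times a sum of $R$ fair signs. Its possible values are more than $2M_n$ apart, and each has posterior probability at most $R^{-1/2}$. The Bayes probability of an error at most $M_n$ thus tends to zero, uniformly over estimators.

(b) Pass to a subsequence with constant $m$. Take $V=\pm L$ with equal probabilities and the contrast $\sqrt{m/2}\,(\mu_1-\mu_2)$. Fix all means except $\mu_1$, and give $\mu_1$ the uniform prior on $L\{1,\dots,B\}$. The first group is ambiguous with probability $2^{1-m}$. Arguing as in (a) and letting $B\to\infty$, every estimator satisfies

$$\sup_\beta\Pr\{|\ell^T(\tilde\beta-\beta)|\ge L/\sqrt2\}\ge2^{-m}.$$

As $L\to\infty$ we have $I(F)\to1$. For a large fixed $L$, this bound contradicts (2). ∎

**Proof of Theorem 3.3:** Apply (T2) to each half of a random split, with $\mu=1/2$ and $R=h$. It shows that (4) holds in probability, so we may condition on the split.

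Let $P_k$ be the normalized error law at scale $2^kJ$. For large $n$, all the $P_k$ belong to $\mathcal Q$. Put $D_k=D(Q_k,P_k)$. We may assume $\nu\le1$. By (A.2), the shift $\alpha_L$ is at most $CE\min(|\varepsilon_1|/L,1)$ in absolute value. Since $N\gg\log n$,

$$D_N\le CE\min(|\varepsilon_1|/2^N,1)\le C2^{-\nu N}E|\varepsilon_1|^\nu\le n^{-1/2}.$$

Let $\mathcal E_k$ and $\Xi_k$ be the event and the variable of Lemmas B.2 and B.3 at scale $2^kJ$. Put $\eta=(Nh)^{1/4}\to0$. With probability at least

$$1-(N+1)(3e^{-1/h}+Ch/\eta^2)\to1,$$

all the $\mathcal E_k$ occur and all $\Xi_k\sqrt h\le\eta$. We work on this event.

If $\sqrt{nh}\,D_k\le c_1$, the minimizer of (6) is unique and admissible. Lemma B.3 with $\kappa=2$ and $P'=P_{k-1}$ then gives

$$D_{k-1}\le C\,\Xi_kn^{-1/2}+C(\eta+D_k)D_k.\tag{C.1}$$

Put $x_k=\sqrt{nh}\,D_k$. Since $nh\ge1$, (C.1) implies $x_{k-1}\le C(\eta+\eta x_k+x_k^2)$. Also $x_N\le\eta$. By induction, $x_k\le C'\eta\le c_1$ for all $k$ and a constant $C'$.

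Now (C.1) yields $D_{k-1}\le C\,\Xi_kn^{-1/2}+D_k/2$. Consequently

$$\sqrt n\,D_0\le1+C\sum_{k=1}^N2^{1-k}\Xi_k=O_P(1).$$

Lemma B.2 gives $\|\hat b-b^*\|=O_P(1)$. The proof of Theorem 3.1 applies unchanged from its use of Lemma B.4 onward. ∎

**Proof of Theorem 3.4:** We use the convexity argument of van de Geer (2008). Let $\rho_0(x)=\sqrt{1+x^2}$, and shift the intercept so that $E\rho_0'(\varepsilon_1)=0$. The function $t\mapsto E\{\rho_0(\varepsilon_1-t)-\rho_0(\varepsilon_1)\}$ has a positive continuous second derivative and is minimized at zero. It is therefore at least $c_F\rho(t)$ for some $c_F>0$, where $\rho$ is Huber's loss.

Put $r=B\sqrt s\,\lambda$ for a constant $B$, and let

$$\mathcal K=\{v:\|v\|\le r,\ \|v\|_1\le4\sqrt s\,r\}.$$

Consider the increase of the objective from $\beta$ to $\beta+v$. By symmetrization and contraction, its centered part is uniformly $O_P(r\sqrt{s\log p/n})=o_P(\lambda\sqrt s\,r)$ on $\mathcal K$. The penalty increases by at least $\lambda(\|v\|_1-2\sqrt s\,r)$. The expected loss does not decrease.

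On the part of the boundary where $\|v\|_1=4\sqrt s\,r$, the total increase is thus positive with probability tending to one. On the part where $\|v\|=r$, Jensen's inequality and Condition 2 show that the expected loss increases by at least $c_F\rho(\kappa_0r)=c_F\kappa_0^2r^2/2$. For large $B$ this exceeds $3\lambda\sqrt s\,r$.

By convexity, $\|\tilde\beta-\beta\|\le r=o(\tau)$ with probability tending to one, and then $\hat{\mathcal M}=\mathcal M_*$. On this event the refitted estimator equals the estimator of Section 2 for $X_{\mathcal M_*}$.

Condition 2 gives $X_{\mathcal M_*}^TX_{\mathcal M_*}\succeq\kappa_0^2nI_s$. The maximal leverage of this design is therefore $O(s/n)$. Since $s\log p=o(n)$, Condition 1 holds with $A=1$ for large $n$, and Theorem 3.1 applies. ∎
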